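# Negative Mixture Models on Trees and Infinite Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every rational probability distribution on finite strings is a negative mixture of two probabilistic automata. We ask whether this remains true on trees and on infinite sequences, and obtain three results. (i) Under a rational distribution on trees, the probability that the size exceeds $N$ either decays exponentially or is equivalent to $\kappa N^{-1/2^k}$ for an integer $k\ge1$. This extends a theorem of Banderier and Drmota from automata with nonnegative *weights* to all automata with nonnegative *values*. (ii) If the square root of the size has finite mean, the distribution is a negative mixture of two probabilistic tree automata, and the exponent $1/2$ is optimal. Otherwise, it can be such a mixture only if the limit law of a random subtree is itself generated by a probabilistic automaton. For irreducible distributions this condition is also sufficient. (iii) A rational distribution on infinite sequences is a negative mixture of two hidden Markov models if and only if its stationary mean is a hidden Markov model.

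## 1. Introduction

A *negative mixture* is a probability distribution of the form $p=(1+w)q^+-wq^-$, where $q^+,q^-$ are distributions and $w\ge0$. A distribution is *rational* if it is computed by an automaton with real weights, and it may then have no equivalent probabilistic automaton. Rabusseau and Denis (2014) showed that every rational distribution on finite strings is nevertheless a negative mixture of two probabilistic automata. In particular, it can be simulated by rejection sampling from one of them.

Spectral methods also produce rational models of trees (Bailly et al., 2010; Rabusseau et al., 2016) and of processes that never stop. Their probabilistic counterparts are probabilistic tree automata (PTAs), that is, context-free grammars with latent states, and hidden Markov models (HMMs). Are these rational models still negative mixtures of probabilistic ones?

The proof for strings uses a theorem of Bailly and Denis (2011), which rests on the exponential decay of summable rational series. On trees this decay can fail: a critical branching process has more than $N$ nodes with probability of order $N^{-1/2}$. We therefore begin by determining the possible tails.

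For nonnegative weights they are known. The Drmota–Lalley–Woods theorem covers strongly connected grammars (see Flajolet and Sedgewick, 2009). Banderier and Drmota (2015) proved that in general the singular exponent of the generating function is $2^{-k}$ or $-m2^{-k}$. Their proof proceeds along the dependency graph of a system with nonnegative coefficients. With signed coefficients other exponents appear: $y=z/3+y^2-y^3/3$ is solved by the probability generating function $1-(1-z)^{1/3}$. We show that their list remains complete for arbitrary real weights, provided each tree receives a nonnegative value.

We then prove that a rational tree distribution with $\mathbb E\sqrt{|t|}<\infty$ is a negative mixture of two PTAs. Beyond this threshold there is an obstruction, carried by the limit law of a random subtree, or *fringe distribution* (Aldous, 1991). If this law is not generated by a PTA, then every PTA is at infinite Kullback–Leibler divergence from the target. This already happens in rank three. For irreducible distributions, and somewhat more generally, it is the only obstruction. On infinite sequences the analogous criterion holds without restriction.

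Section 2 fixes notation. Tails are classified in Section 3. Negative mixtures of PTAs and of HMMs are treated in Sections 4 and 5, and Section 6 gives examples showing that the hypotheses are needed. One lemma is proved in the appendix.

## 2. Preliminaries

### 2.1 Rational series on trees

We consider finite trees over a finite ranked alphabet, and write $|t|$ for the number of nodes of $t$. A *context* $c$ is a tree in which one leaf is a hole, not counted in $|c|$. Filling the hole with $t$ gives $c[t]$. Let $C_h$ be the set of contexts whose hole has depth $h$. Under composition, contexts form the free monoid on $C_1$.

A *linear representation* $\langle E,\mu,\lambda\rangle$ consists of a finite-dimensional real space $E$, a multilinear map $\mu_f:E^j\to E$ for each symbol $f$ of arity $j$, and a linear form $\lambda$. It computes the *rational series* $r(t)=\lambda\mu(t)$, where
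$$\mu(f(t_1,\dots,t_j))=\mu_f(\mu(t_1),\dots,\mu(t_j))$$
(Berstel and Reutenauer, 1982). Each context defines a linear map $M_c$ with $\mu(c[t])=M_c\mu(t)$. Every rational series has a *minimal* representation, in which the $\mu(t)$ span $E$ and the $\lambda M_c$ span $E^*$. Its dimension is the *rank* of $r$.

Put
$$F(x)=\sum_f\mu_f(x,\dots,x),\qquad y(z)=\sum_tz^{|t|}\mu(t),\qquad J(z)=\sum_{a\in C_1}z^{|a|}M_a.$$
Whenever $y(z)$ converges absolutely,
$$y(z)=zF(y(z)),\qquad J(z)=zF'(y(z)),\qquad J(z)^h=\sum_{c\in C_h}z^{|c|}M_c.\tag{1}$$

**Lemma 1.** *For a minimal representation of $r$, there is a constant $K$ such that, for $1/2\le z\le1$,*
$$\sum_tz^{|t|}\|\mu(t)\|\le K\sum_tz^{|t|}|r(t)|,\qquad \sum_cz^{|c|}\|M_c\|\le K\sum_t|t|\,z^{|t|}|r(t)|.$$

*Proof.* Choose bases $(\lambda M_{c_i})$ of $E^*$ and $(\mu(t_j))$ of $E$. Up to constants, $\|\mu(t)\|$ is at most $\sum_i|r(c_i[t])|$, and $\|M_c\|$ is at most $\sum_{i,j}|r(c_i[c[t_j]])|$. For fixed $i,j$, a tree $t$ equals $c_i[c[t_j]]$ for at most $|t|$ contexts $c$. ∎

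### 2.2 Probabilistic tree automata

A PTA draws an initial state and grows a tree from the root. Each node draws its symbol and the states of its children from a law that depends only on its own state. We require almost sure termination from every state.

Let $\mathcal P$ be the set of summable series that have a representation with nonnegative coefficients, and let $\mathcal D=\mathcal P-\mathcal P$. Every nonzero element of $\mathcal P$ is a multiple of a PTA distribution (Chi, 1999; Denis et al., 2008). Hence a distribution is a negative mixture of two PTAs exactly when it belongs to $\mathcal D$.

We use the standard closure properties of series with nonnegative representations (Fülöp and Vogler, 2009). They include the nonnegative series of finite support. They are closed under sums, restriction to regular sets of trees, and residuals $t\mapsto r(c[t])$.

They are also closed under substitution. Let $\gamma$ be a series on trees with extra leaves $X_1,\dots,X_d$, called *variables*. Then $\gamma\circ\eta$ is obtained by replacing each occurrence of $X_i$ by the series $\eta_i$ and expanding multilinearly. A system $\eta_i=\gamma_i\circ\eta$ is *proper* if no $\gamma_i$ gives weight to a lone variable. It then has a unique solution, by induction on size. If the $\gamma_i$ have nonnegative representations, so does the solution: let each $X_i$ call the automaton of $\gamma_i$.

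Finally, any decomposition $r=r^+-r^-$ with $r^\pm\in\mathcal P$ can be *truncated*. On trees of size at most $m$, replace $r^\pm$ by $\max(\pm r,0)$. The new series are in $\mathcal P$, and their masses tend to those of $\max(\pm r,0)$ as $m\to\infty$. In particular, the weight $w$ of a negative mixture can always be made arbitrarily small.

### 2.3 Ideals and factors

Suppose that the $\mu(t)$ span $E$. An *ideal* is a subspace $I$ invariant under all the $M_c$. By multilinearity, $\mu_f(x_1,\dots,x_j)\in I$ as soon as one argument lies in $I$. Thus $E/I$ is again a representation.

The *factors* of $E$ are the successive quotients in a maximal chain of ideals. By the Jordan–Hölder theorem they do not depend on the chain, up to order and isomorphism. A series is *irreducible* if its minimal representation has a single factor.

Suppose also that $\sum_t\|\mu(t)\|<\infty$. An ideal or a factor $V$ is *subcritical* if $\sum_c\|M_c|_V\|<\infty$, and *critical* otherwise. A factor on which $J(1)$ has eigenvalue $1$ is critical, by (1).

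An ideal whose factors are all subcritical is subcritical. Indeed, if the maps $M_a$, $a\in C_1$, are block triangular with diagonal blocks $A_a,A'_a$ and corner $B_a$, then the corner of $M_c$ is $\sum_{c=c'ac''}A_{c'}B_aA'_{c''}$. Its norms are summable over $c$ when those of $A_c$ and $A'_c$ are.

## 3. The Size of a Random Tree

### 3.1 Singularities of the generating function

Call $(E,\mu)$ *tame* if the $\mu(t)$ span $E$ and $\sum_cz^{|c|}\|M_c\|<\infty$ for all $0<z<1$. For these $z$, the series $y(z)$ then converges absolutely, and $J(z)$ has spectral radius less than $1$. Quotients of tame representations are tame. By Lemma 1, the minimal representation of $r$ is tame whenever $\sum_tz^{|t|}|r(t)|<\infty$ for $0<z<1$.

Call an ideal $V$ *branching* if some $\mu_f(x_1,\dots,x_j)$ with two arguments in $V$ is nonzero. The next lemma recovers the positivity that the weights do not provide. It is proved in Appendix A.

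**Lemma 2.** *Let $(E,\mu)$ be tame, with a unique minimal nonzero ideal $V$, and suppose that $V$ is branching. Then $\sum_t\|\mu(t)\|<\infty$.*

*Put $y_*=y(1)$ and $J=J(1)$, and let $\mathcal K$ be the closed convex cone generated by the $\mu(t)$. If $1$ is an eigenvalue of $J|_V$, it is algebraically simple. In that case, let $v\in V$ and $\ell\in V^*$ be right and left eigenvectors with $\ell(v)=1$. The linear form $\psi(x)=\ell\big(F''(y_*)(x,v)\big)$ satisfies:*

*(a) $\psi\ge0$ on $\mathcal K$;*

*(b) $\psi(x)>0$ for every nonzero $x\in\mathcal K$ with $Jx=x$;*

*(c) $\psi(v)\ne0$.*

**Theorem 3.** *Let $(E,\mu)$ be tame. There is an integer $0\le k\le\dim E$ such that, as $z\uparrow1$, $y(z)$ is a function of $\theta=(1-z)^{1/2^k}$ that is meromorphic at $\theta=0$. If $k\ge1$ and $y$ has no pole there, then $\frac{dy}{d\theta}(0)\ne0$.*

*Proof.* We argue by induction on $\dim E$, taking $k=0$ when $E=0$. If $E$ has two distinct minimal ideals $V_1,V_2$, it embeds in $E/V_1\times E/V_2$, and the larger of the two integers works.

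Suppose now that the minimal ideal $V$ is unique. Let $k$ and $\theta$ be given by the induction hypothesis for $E/V$. Fix a complement of $V$ and write $y=s(\theta)+x$, with $s$ in the complement and $x\in V$. Then $s$ is meromorphic. If $x$ is also meromorphic in $\theta$, the same $k$ works for $E$, because the last assertion is inherited from $E/V$.

*Case 1: $V$ is not branching.* Equation (1) becomes linear in $x$:
$$(\mathrm{Id}-zF'(s))\,x=zF(s)-s.$$
On $V$, the map $zF'(s)$ equals $J(z)$, whose spectral radius is less than $1$ for $z<1$. By Cramer's rule, $x$ is meromorphic in $\theta$.

*Case 2: $V$ is branching.* By Lemma 2, $y(z)\to y_*$, so $s$ is analytic at $0$ and $x$ has a limit $x_*$. The vector $x$ solves the analytic, $V$-valued equation
$$H(\theta,x):=zF(s(\theta)+x)-s(\theta)-x=0,\qquad z=1-\theta^{2^k}.$$
If $J|_V$ does not have eigenvalue $1$, the implicit function theorem shows that $x$ is analytic in $\theta$.

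Otherwise, write $x=x_*+\xi v+\zeta$ with $\zeta\in\ker\ell$. The map $J-\mathrm{Id}$ is invertible on $\ker\ell$. Hence the $\ker\ell$ component of the equation determines an analytic function $\zeta(\theta,\xi)$, and $\zeta(0,\xi)=O(\xi^2)$. There remains the scalar equation $\ell(H)=0$, whose left side at $\theta=0$ is
$$\tfrac12\psi(v)\,\xi^2+O(\xi^3).$$
By Lemma 2(c) and the Weierstrass preparation theorem, its solutions near the origin are
$$\xi=\xi_0(\theta)\pm\sqrt{\Delta(\theta)},$$
where $\xi_0$ and $\Delta$ are real analytic and vanish at $0$. Since $y$ is real and continuous, $\Delta\ge0$ for small $\theta>0$, and $y$ corresponds to a fixed sign.

If $\Delta$ is identically zero or has even order, $y$ is analytic in $\theta$. If $\Delta$ has order one, $y$ is analytic in $\sqrt\theta$ with a nonzero linear term, and $k+1$ works.

It remains to exclude an odd order at least three. In that case the two signs give two solutions $y_\pm$ of $y=zF(y)$. Their difference $d$ lies in $V\setminus\{0\}$ for small $\theta>0$, and they have a common expansion
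$$y_\pm=y_*-\theta x_1+O(\theta^{3/2}).$$
Here $x_1\in\mathcal K$, because $y_*-y(z)=\sum_t(1-z^{|t|})\mu(t)$. Subtracting the two equations gives
$$d=z\big(Jd-\theta F''(y_*)(x_1,d)\big)+o(\theta\|d\|).$$
In particular $(J-\mathrm{Id})d=o(\|d\|)$, so $d=\ell(d)v+o(\|d\|)$. Applying $\ell$ and dividing by $\ell(d)$, we obtain
$$(1-z)+\theta\,\psi(x_1)=o(\theta).$$
If $k=0$, then $1-z=\theta$, and this contradicts Lemma 2(a). If $k\ge1$, then $1-z=O(\theta^2)$, so $\psi(x_1)=0$, and the first-order term of (1) gives $Jx_1=x_1$. But $x_1\ne0$ by the induction hypothesis, which contradicts Lemma 2(b). ∎

### 3.2 Tails of rational distributions

We say that $p$ has an *exponential tail* if $\sum_tz^{|t|}p(t)<\infty$ for some $z>1$.

**Theorem 4.** *Let $p$ be a rational distribution on trees, of rank $n$. Either $p$ has an exponential tail, or there are $\kappa>0$ and $k\in\{1,\dots,n\}$ such that*
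$$\mathbb P_p(|t|>N)\sim\kappa\,N^{-1/2^k}.$$

*Proof.* Apply Theorem 3 to a minimal representation. By Lemma 1, $y$ has no pole. Let $\phi=\lambda y$ be the generating function of the size. If $k=0$, then $\phi$ is analytic at $1$. By Pringsheim's theorem, its radius of convergence exceeds $1$.

If $k\ge1$, then $y(1)-y(z)=\theta x_1+O(\theta^2)$ with $x_1\ne0$. By minimality, $\lambda M_cx_1\ne0$ for some context $c$. Moreover,
$$0\le\lambda M_c\big(y(1)-y(z)\big)=\sum_tp(c[t])(1-z^{|t|})\le1-\phi(z).$$
Hence $\lambda x_1>0$, and
$$\sum_N\mathbb P_p(|t|>N)z^N=\frac{1-\phi(z)}{1-z}\sim(\lambda x_1)(1-z)^{2^{-k}-1}.$$
Karamata's theorem for monotone coefficients (Feller, 1971, XIII.5) gives the result, with $\kappa=\lambda x_1/\Gamma(1-2^{-k})$. ∎

More generally, let $r$ be any rational series with nonnegative values whose generating function has a finite radius of convergence. Rescale it so that the radius is $1$. If $r$ is summable, the proof above gives the singular exponent $2^{-k}$ with $k\ge1$. If not, Theorem 3 gives an exponent $-m2^{-k}$ with $m\ge1$ and $k\ge0$. This is exactly the list of Banderier and Drmota.

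## 4. Negative Mixtures of Probabilistic Tree Automata

### 4.1 Subcritical distributions

The next lemma shows that a subcritical ideal never obstructs a decomposition. The proof expands the fixed-point equation around a good approximate solution, as in Newton's method. It then separates signs by doubling the unknowns, as Rabusseau and Denis do for strings.

**Lemma 5.** *Suppose that the $\mu(t)$ span $E$ and that $\sum_t\|\mu(t)\|<\infty$. Let $I$ be a subcritical ideal. If the series $t\mapsto\varphi\mu(t)$ is in $\mathcal D$ for every linear form $\varphi$ vanishing on $I$, then it is in $\mathcal D$ for every linear form $\varphi$.*

*Proof.* Extend a basis $e_1,\dots,e_d$ of $I$ to a basis of $E$. For an integer $m$, let $\eta(t)$ be the $I$-component of $\mu(t)$ if $|t|>m$, and $0$ otherwise. Put $\sigma=\mu-\eta$. The coordinates of $\sigma$ are in $\mathcal D$, and $\sigma\to\mu$ in $\ell_1$ as $m\to\infty$. It suffices to show that the coordinates of $\eta$ are in $\mathcal D$ for large $m$.

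For an $E$-valued series $\beta$, define $\Phi(\beta)$ by
$$\Phi(\beta)(f(t_1,\dots,t_j))=\mu_f(\beta(t_1),\dots,\beta(t_j)),$$
with value $0$ on lone variables. Then $\Phi(\mu)=\mu$. The series
$$G=\Phi\Big(\sigma+\sum_ie_iX_i\Big)-\sigma$$
has coordinates in $\mathcal D$ and satisfies $G\circ\eta=\eta$. It takes its values in $I$, because $\sigma\equiv\mu$ modulo $I$.

Split it as $G=b+L+Q$, according to whether a tree has no variable, one, or at least two. Measure such $d$-tuples by the largest $\ell_1$ norm of a coordinate. We regard $L$ as a matrix of series on contexts, and this norm is submultiplicative. As $m\to\infty$,
$$\|b\|\to0,\qquad\|Q\|=O(1),\qquad L\to L_\infty=\sum_{a\in C_1}(M_a|_I)\,a.$$
Since $I$ is subcritical, we can fix $h\ge1$ with $\|L_\infty^h\|<1/8$. Substituting the equation repeatedly into its linear term gives the proper system
$$\eta=\gamma\circ\eta,\qquad\gamma=(\mathrm{Id}+L+\dots+L^{h-1})(b+Q)+L^h.\tag{2}$$
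The coordinates of $\gamma$ are in $\mathcal D$. The number of variables in each of its trees is at most the maximal arity of the alphabet.

Replace each $X_i$ in $\gamma$ by $X_i^+-X_i^-$. The resulting series is still in $\mathcal D$, since the parity of the number of leaves $X_i^-$ is a regular property. For large $m$, its parts with no variable, one variable and at least two variables have norms $o(1)$, at most $1/4$, and $O(1)$.

By restriction and truncation, we can write it as $\gamma^+-\gamma^-$, with coordinates in $\mathcal P$ and no weight on lone variables, while at most doubling these three norms. The three parts of $\gamma^\pm$ then have norms at most $\delta_m$, $1/2$ and $K$, where $\delta_m\to0$ and $K\ge1$ is independent of $m$.

The proper system
$$\eta^+=\gamma^+\circ(\eta^+,\eta^-),\qquad\eta^-=\gamma^-\circ(\eta^+,\eta^-)$$
has a solution with a nonnegative representation. The difference $\eta^+-\eta^-$ solves (2), so it equals $\eta$.

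This solution is the increasing limit of the iterates starting from $0$. Put $s=1/(4K)$ and take $m$ with $\delta_m\le s/4$. If all coordinates of one iterate have mass at most $s$, those of the next have mass at most
$$\delta_m+s/2+Ks^2\le s.$$
Thus $\eta^+$ and $\eta^-$ are summable. ∎

**Theorem 6.** *For a rational distribution $p$ on trees, the following are equivalent:*

*(a) $\mathbb E_p\sqrt{|t|}<\infty$;*

*(b) $p$ has an exponential tail;*

*(c) $p=(1+w)q^+-wq^-$ for two PTAs with exponential tails.*

*The weight $w$ can then be taken arbitrarily small.*

*Proof.* Each polynomial tail in Theorem 4 makes $\mathbb E_p\sqrt{|t|}$ infinite, so (a) implies (b).

Given (b), choose $z>1$ such that $r(t)=z^{|t|}p(t)$ satisfies $\sum_t|t|\,r(t)<\infty$. The series $r$ is rational, and its minimal representation $E$ is subcritical by Lemma 1. Lemma 5 with $I=E$ gives $r\in\mathcal D$. Dividing by $z^{|t|}$ gives (c), and truncation makes $w$ small.

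Finally, (c) implies (a) because $p\le(1+w)q^+$. ∎

### 4.2 Critical distributions

We now assume that $\mathbb E_p|t|=\infty$. For $0<z<1$, draw a tree with probability proportional to $|t|z^{|t|}p(t)$, and choose one of its nodes uniformly. Let $\bar p_z$ be the law of the subtree rooted at that node.

**Lemma 7.** *As $z\uparrow1$, $\bar p_z$ converges in $\ell_1$ to a rational distribution $\bar p$, the fringe distribution of $p$. In a minimal representation of $p$, we have $\bar p(t)=\bar\lambda\mu(t)$ for a nonzero form $\bar\lambda$ with $\bar\lambda J(1)=\bar\lambda$.*

*Proof.* Let $Z(z)=\sum_t|t|z^{|t|}p(t)$. Summing over contexts gives
$$\bar p_z(t)=z^{|t|}\lambda_z\mu(t),\qquad\lambda_z=\frac{\lambda(\mathrm{Id}-J(z))^{-1}}{Z(z)},\qquad Z(z)=\lambda(\mathrm{Id}-J(z))^{-1}y(z).$$
By Theorem 3, $\lambda_z$ is meromorphic in $\theta$. It is bounded, since $0\le\bar p_z\le1$ and the $\mu(t)$ span $E$. It therefore has a limit $\bar\lambda$. Lemma 1 and dominated convergence give convergence in $\ell_1$. Finally, $\lambda_z(\mathrm{Id}-J(z))=\lambda/Z(z)\to0$. ∎

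**Theorem 8.** *Let $p$ be a rational distribution on trees with infinite mean size. Each of the following conditions implies the next:*

*(a) $p$ is a negative mixture of two PTAs;*

*(b) $\mathrm{KL}(p\|q)<\infty$ for some PTA $q$;*

*(c) $\bar p$ is generated by a PTA.*

*They are equivalent if the minimal representation of $p$ has only one critical factor, in particular if $p$ is irreducible.*

*Proof.* Under (a), $\mathrm{KL}(p\|q^+)\le\log(1+w)$, which gives (b).

Assume (b), and let $q_1,\dots,q_m$ be the distributions generated from the states of $q$. We show that $\bar p$ lies in their convex hull, which proves (c). If it does not, the Hahn–Banach theorem gives a bounded function $g$ with
$$\mathbb E_{q_i}g<0<\mathbb E_{\bar p}\,g\qquad\text{for all }i.$$
The inequalities are strict, so we may take $g$ of finite support. Then, for some $h$, the value $g(t)$ is determined by the symbols at depth less than $h$. Choose $\varepsilon>0$ such that $\mathbb E_{q_i}e^{h\varepsilon g}\le1$ for all $i$.

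Let $A(t)$ be the sum of $g$ over the subtrees rooted at all nodes of $t$. Let $A_j(t)$ be the part of this sum coming from depths congruent to $j$ modulo $h$. Under $q$, given the run above a level and the states on that level, the subtrees rooted there are independent with laws among the $q_i$. When the run is revealed $h$ levels at a time, the partial products of $e^{h\varepsilon A_j}$ therefore form a supermartingale. Fatou's lemma gives $\mathbb E_qe^{h\varepsilon A_j}\le1$, and convexity gives $\mathbb E_qe^{\varepsilon A}\le1$. With $A^+=\max(A,0)$, we obtain $\mathbb E_qe^{\varepsilon A^+}\le2$.

On the other hand,
$$\sum_tz^{|t|}p(t)A(t)=Z(z)\,\mathbb E_{\bar p_z}g\longrightarrow+\infty,$$
so $\mathbb E_pA^+=\infty$. Apply the variational inequality $\mathrm{KL}(p\|q)\ge\mathbb E_pB-\log\mathbb E_qe^B$ to $B=\min(\varepsilon A^+,N)$ and let $N\to\infty$. This gives $\mathrm{KL}(p\|q)=\infty$, a contradiction.

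Finally, assume (c) and that there is only one critical factor. Consider the ideal
$$I=\{x:\bar\lambda M_cx=0\text{ for all }c\}.$$
The forms vanishing on $I$ are spanned by the $\bar\lambda M_c$, whose series $t\mapsto\bar p(c[t])$ are in $\mathcal P$. By Lemma 7, $J(1)$ has eigenvalue $1$ on $E/I$. So the critical factor occurs in $E/I$, and $I$ is subcritical. Lemma 5 gives (a). ∎

With at most one critical factor, the infimum of $\mathrm{KL}(p\|q)$ over all PTAs is thus either $0$ or $\infty$. It is $0$ exactly when $p$ is a negative mixture.

## 5. Negative Mixtures of Hidden Markov Models

Let $\Sigma$ be a finite alphabet. An HMM is a finite Markov chain that emits a letter at each transition and never stops. For a signed measure $\nu$ on $\Sigma^{\mathbb N}$ and a string $u$, the *residual* $u^{-1}\nu$ is the measure $B\mapsto\nu(uB)$.

A probability measure $P$ is *rational* if its residuals span a finite-dimensional space $\mathcal V$. In the total variation norm,
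$$\sum_{x\in\Sigma}\|x^{-1}\nu\|=\|\nu\|.\tag{3}$$
The shift $S\nu=\sum_xx^{-1}\nu$ is thus a contraction of $\mathcal V$. Hence the *stationary mean* $\bar P=\lim_H\frac1H\sum_{h<H}S^hP$ exists in $\mathcal V$ (Faigle and Schönhuth, 2007). It plays the role of the fringe distribution.

**Theorem 9.** *A rational probability measure $P$ on $\Sigma^{\mathbb N}$ is a negative mixture of two HMMs if and only if $\bar P$ is an HMM.*

*Proof.* If $P\le(1+w)Q$ for an HMM $Q$, then $\bar P\le(1+w)\bar Q$. The measure $\bar Q$ is a finite mixture of stationary ergodic HMMs, one for each recurrent class. A stationary measure dominated by a multiple of $\bar Q$ is a mixture of the same ergodic measures, so it is an HMM.

For the converse, let $\mathcal R$ be the span of the residuals of $\bar P$, and let $\mathcal U=\{\nu\in\mathcal V:\nu\ll\bar P\}$. Since $x^{-1}\bar P\le\bar P$, we have $\mathcal R\subset\mathcal U\subset\mathcal V$, and all three spaces are stable under residuals. For a stable subspace $\mathcal W$, put
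$$\delta_h(\nu,\mathcal W)=\sum_{|u|=h}\operatorname{dist}(u^{-1}\nu,\mathcal W).$$
By (3), this is nonincreasing in $h$.

We first show that $\delta_h(P,\mathcal U)\to0$. Choose $h<H$ uniformly and a prefix $u$ of length $h$ according to $P$. Let $m_H$ be the law of $u^{-1}P/\|u^{-1}P\|$ on the compact set of probability measures in $\mathcal V$. Any weak limit point $m$ of the $m_H$ has barycenter $\bar P$. The mass of the part of $\nu$ singular to $\bar P$ is linear in $\nu$, nonnegative on this compact set, and zero at $\bar P$. Hence $m$ is carried by $\mathcal U$, and
$$\frac1H\sum_{h<H}\delta_h(P,\mathcal U)=\int\operatorname{dist}(\nu,\mathcal U)\,dm_H(\nu)\longrightarrow0.$$
By monotonicity, $\delta_h(P,\mathcal U)\to0$. The same follows for the residuals of $P$, hence for every element of $\mathcal V$.

Next we use the merging argument of Blackwell and Dubins (1962). If $\nu\in\mathcal U$ has density $g$ with respect to $\bar P$, martingale convergence gives
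$$\delta_h(\nu,\mathcal R)\le\big\|g-\mathbb E_{\bar P}[g\mid\text{first }h\text{ letters}]\big\|_{L^1(\bar P)}\longrightarrow0.$$

On each of $\mathcal V/\mathcal U$ and $\mathcal U/\mathcal R$, the sum over $|u|=h$ of the operator norms of $u^{-1}$ therefore tends to $0$. It is submultiplicative in $h$, so it is summable. By the block triangular argument of Section 2.3, the same holds on $\mathcal V/\mathcal R$.

Let $(\nu_i)$ be a basis of a complement of $\mathcal R$, and write
$$x^{-1}\nu_i=\sum_jN_x(i,j)\nu_j+\rho_{i,x},\qquad\rho_{i,x}\in\mathcal R.$$
We have shown that $\sum_u\|N_u\|<\infty$, where $N_u$ is the product of the $N_x$ along $u$. Let $u\cdot\rho$ be the image of $\rho$ under prefixing by $u$. Iterating $\nu=\sum_xx\cdot x^{-1}\nu$ gives
$$\nu_i=\sum_{j,x}\ \sum_uN_u(i,j)\;ux\cdot\rho_{j,x}.$$
By Lemma 5 applied to unary trees, each series $u\mapsto N_u(i,j)$ is a linear combination of probabilistic automata. Each element of $\mathcal R$ is a linear combination of HMMs, since $\bar P$ is an HMM. Running a probabilistic automaton, emitting $x$ and then running an HMM yields an HMM. So every element of $\mathcal V$ is a linear combination of HMMs. Grouping the terms of $P$ by sign completes the proof. ∎

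## 6. Examples

### 6.1 The exponent 1/2 is optimal

Let $r$ be a rational distribution on strings, with minimal representation $r(u)=\iota^\top M_u\tau$, and let $0<\beta\le1/2$. Generate a tree as follows. Draw a string from $r$ and write it as a chain of unary nodes. With probability $1-\beta$, end the chain with a leaf $e$. Otherwise, end it with a binary node $f$ whose two subtrees are generated independently in the same way.

The resulting distribution $p_\beta$ has the minimal representation
$$\mu_x=M_x\ \ (x\in\Sigma),\qquad\mu_e=(1-\beta)\tau,\qquad\mu_f(v,v')=\beta(\iota^\top v)(\iota^\top v')\tau,\qquad\lambda=\iota^\top.$$

**Proposition 10.** *For $\beta<1/2$, $p_\beta$ is always a negative mixture of two PTAs. The distribution $p_{1/2}$ has finite size moments of all orders below $1/2$. It is a negative mixture if and only if $r$ is generated by a probabilistic automaton. Otherwise, $\mathrm{KL}(p_{1/2}\|q)=\infty$ for every PTA $q$.*

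*Proof.* Put $M=\sum_xM_x$. By minimality $M^h\to0$, so $r$ has finite mean length. For $\beta<1/2$ the mean size is then finite, and Theorem 6 applies.

Let $\beta=1/2$. The size has generating function $\phi_0(zR(z))$, where $R$ is the length generating function of $r$ and $\phi_0(z)=(1-\sqrt{1-z^2})/z$. Its tail is therefore of order $N^{-1/2}$.

If $r$ has a nonnegative representation, so does $p_{1/2}$. Conversely, suppose that some PTA has finite divergence from $p_{1/2}$. Then $\bar p\in\mathcal P$ by Theorem 8. We have $J(1)=M+\tau\iota^\top$, and $\mathrm{Id}-M$ is invertible. Lemma 7 thus forces $\bar\lambda\tau\ne0$. For a fixed tree $t_0$ of positive probability,
$$\bar p\big(f(ue,t_0)\big)=\tfrac14(\bar\lambda\tau)\,p_{1/2}(t_0)\,r(u).$$
Hence $r$ has a nonnegative representation. ∎

Take $r(a^j)\propto2^{-j}(1+\cos j\alpha)$ with $\alpha/\pi$ irrational, a variant of the classical example recalled by Rabusseau and Denis. Its generating function has poles $2$ and $2e^{\pm i\alpha}$. For a probabilistic automaton, the poles of least modulus differ from one another by factors that are roots of unity (Berstel and Reutenauer, 2011, Chapter 8). So $p_{1/2}$ is a distribution of rank three that is not a negative mixture, and the exponent in Theorem 6 cannot be lowered.

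### 6.2 Every dyadic tail occurs

Consider the PTA with states $1,\dots,k$, started in state $k$. With probability $1/2$, state $i$ produces $f(i,i)$. Otherwise it produces $a(i-1)$, or the leaf $e$ if $i=1$. Let $y_i$ be the size generating function from state $i$. With $x_i=1-y_i$ and $x_0=0$, we have
$$x_i^2=x_{i-1}+2(1/z-1)(1-x_i).$$
Thus $x_k$ is of order $(1-z)^{1/2^k}$, and the bound $k\le n$ in Theorem 4 is attained.

### 6.3 Several critical factors

The last hypothesis of Theorem 8 cannot be dropped. On binary trees, let $q(t)=2^{-|t|}$ and $p(t)\propto q(t)(1+\cos\alpha|t|)$, with $\alpha/\pi$ irrational. Then $p$ is rational and bounded by a multiple of $q$, so (b) and (c) hold. Its generating function is singular at $e^{i\alpha}$.

However, every singularity $\zeta$ of a PTA generating function on the unit circle is a root of unity. Indeed, by the implicit function theorem, $J(\zeta)$ must have eigenvalue $1$. Entrywise $|J(\zeta)|\le J(1)$, and the mean matrix $J(1)$ has spectral radius at most $1$. By Wielandt's theorem (Berman and Plemmons, 1994, Chapter 2), the two matrices are diagonally conjugate on some irreducible block. Comparing diagonal entries of their powers in (1) gives $\zeta^{|c|}=1$ for some context with $|c|\ge1$. Hence $p$ is not a negative mixture.

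## 7. Conclusion

Negative weights can represent the subcritical part of a rational model, but they cannot produce a limiting local law that probabilistic models lack. On finite strings everything is subcritical, which is why a negative mixture always exists. On infinite sequences the stationary mean decides the question. On trees, a moment of order $1/2$ suffices, and beyond it the fringe distribution decides when there is one critical factor.

Two cases remain open. For tree distributions with several critical factors, we have determined the tails and a necessary condition, but no characterization. We also do not know whether a distribution on strings with an exponential tail, computed by a context-free grammar with real weights, is always a negative mixture of two probabilistic grammars. There, different parse trees of one string may cancel, and Lemma 1 no longer applies.

## References

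D. Aldous. Asymptotic fringe distributions for general families of random trees. *Ann. Appl. Probab.* 1, 1991.

R. Bailly and F. Denis. Absolute convergence of rational series is semi-decidable. *Inform. and Comput.* 209, 2011.

R. Bailly, A. Habrard and F. Denis. A spectral approach for probabilistic grammatical inference on trees. *ALT*, 2010.

C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combin. Probab. Comput.* 24, 2015.

A. Berman and R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

J. Berstel and C. Reutenauer. Recognizable formal power series on trees. *Theoret. Comput. Sci.* 18, 1982.

J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Ann. Math. Statist.* 33, 1962.

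Z. Chi. Statistical properties of probabilistic context-free grammars. *Comput. Linguist.* 25, 1999.

F. Denis, A. Habrard, R. Gilleron, M. Tommasi and É. Gilbert. On probability distributions for trees: representations, inference and learning. arXiv:0807.2983, 2008.

U. Faigle and A. Schönhuth. Asymptotic mean stationarity of sources with finite evolution dimension. *IEEE Trans. Inform. Theory* 53, 2007.

W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.

D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis. Part II: general matrices. *Israel J. Math.* 170, 2009.

P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

Z. Fülöp and H. Vogler. Weighted tree automata and tree transducers. In *Handbook of Weighted Automata*. Springer, 2009.

V. Yu. Protasov. The generalized joint spectral radius. A geometric approach. *Izv. Math.* 61, 1997.

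G. Rabusseau, B. Balle and S. B. Cohen. Low-rank approximation of weighted tree automata. *AISTATS*, 2016.

G. Rabusseau and F. Denis. Learning negative mixture models by tensor decompositions. arXiv:1403.4224, 2014.

## Appendix A. Proof of Lemma 2

We use two devices from the theory of matrix products: the quasi-multiplicativity of irreducible families (Feng, 2009) and invariant norms (Protasov, 1997). Since $C_1$ may be infinite, we prove the versions we need. Write $N_c=M_c|_V$, and note that every nonzero ideal contains $V$.

**Step 1: the sums $\sum_{c\in C_h}\|N_c\|$ are bounded in $h$.** Choose a finite set $C^\circ$ of contexts whose maps $N_d$ span the same space as all the $N_c$. Let $A,B$ be nonzero endomorphisms of $V$. The spaces $N_cB(V)$ span a nonzero ideal, hence all of $V$. So $AN_dB\ne0$ for some $d\in C^\circ$. By compactness, there is a constant $K$ such that
$$\|A\|\,\|B\|\le K\sum_{d\in C^\circ}z^{|d|}\|AN_dB\|\qquad(1/2\le z\le1).$$

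Apply this inequality repeatedly to $N_{c_1},\dots,N_{c_m}$, with $c_i\in C_h$. For fixed $d_1,\dots,d_{m-1}$, the context $c_1d_1\cdots d_{m-1}c_m$ determines the $c_i$. Therefore
$$\Big(\sum_{c\in C_h}z^{|c|}\|N_c\|\Big)^m\le(K|C^\circ|)^{m-1}\sum_cz^{|c|}\|N_c\|.$$
The last sum is finite for $z<1$. Take $m$-th roots, let $m\to\infty$, and then let $z\uparrow1$. This gives $\sum_{c\in C_h}\|N_c\|\le K|C^\circ|$.

**Step 2: summability.** Choose a symbol $f$, an ordered pair of distinct argument positions, and a tree for each other position. This choice defines a linear map
$$R:E\to\operatorname{End}(V),\qquad R(x)x'=\mu_f(\dots,x,\dots,x',\dots).$$
The vectors $x$ with $R(M_cx)=0$ for all such $R$ and all $c$ form an ideal. It does not contain $V$, because $V$ is branching, so it is zero:
$$R(M_cx)=0\ \text{ for all }R,c\quad\Longrightarrow\quad x=0.\tag{4}$$
Finitely many pairs $(R_i,c_i)$ suffice in (4). Hence $\|\mu(t)\|$ is at most a constant times $\sum_i\|R_i(\mu(c_i[t]))\|$. For each $i$, the map $R_i(\mu(c_i[t]))$ equals $N_a$ for a context $a\in C_1$ that determines $t$. Step 1 now gives $\sum_t\|\mu(t)\|<\infty$. Consequently $J(z)\to J$, and $J$ has spectral radius at most $1$.

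From now on, let $v\in V$ be nonzero with $Jv=v$.

**Step 3: an invariant cone in $V$.** The seminorms $|x|_h=\sum_{c\in C_h}\|N_cx\|$ are uniformly bounded by Step 1. They satisfy $\sum_{a\in C_1}|N_ax|_h=|x|_{h+1}$ and $|v|_h\ge\|v\|$. A limit point of their Cesàro means is, by dominated convergence, a seminorm with
$$\sum_{a\in C_1}|N_ax|=|x|,\qquad|v|>0.$$
Its kernel is an ideal strictly contained in $V$, so it is a norm. Scale it so that $|v|=1$.

The map $J|_V$ is a contraction for this norm. Take a supporting functional at $v$ and pass to a limit of its Cesàro means under $J$. This gives $\ell\in V^*$ with $\ell\le|\cdot|$, $\ell(v)=1$ and $\ell J=\ell$. The set
$$\mathcal C=\{x\in V:\ell(x)=|x|\}$$
is a closed convex cone, and $\ell>0$ on $\mathcal C\setminus\{0\}$. In particular $\mathcal C$ is *pointed*: it contains no line. For $x\in\mathcal C$,
$$\ell(x)=\sum_a\ell(N_ax)\le\sum_a|N_ax|=|x|=\ell(x).$$
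Equality holds term by term, so every $N_a$ preserves $\mathcal C$.

**Step 4: fixed vectors in a cone.** Let $\mathcal H$ be any closed pointed convex cone invariant under all the $M_c$. Let $x\in\mathcal H$ be a nonzero fixed vector of $J$, and let $W$ be the ideal it generates. Since $x=\sum_{c\in C_h}M_cx$ for every $h$, we have $x\pm M_cx\in\mathcal H$ for all $c$. Thus $x$ is interior to $\mathcal H\cap W$ in $W$.

If $x$ is chosen with $\dim W$ minimal, it spans the fixed space of $J$ in $W$. Otherwise, take a fixed vector $x'\in W$ not proportional to $x$. The line $x+\mathbb Rx'$ meets the relative boundary of $\mathcal H\cap W$ at a nonzero fixed vector. By the previous paragraph, that vector generates a smaller ideal, a contradiction.

Taking $\mathcal H=\mathcal C$ shows that $v$ is interior to $\mathcal C$ in $V$ and spans the fixed space of $J|_V$. As $J|_V$ is a contraction, the eigenvalue $1$ is algebraically simple. In particular, $\psi$ does not depend on the choice of the pair $(v,\ell)$ with $\ell(v)=1$.

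**Step 5: the form $\psi$.** Expanding $y_*=\sum_t\mu(t)$ gives the absolutely convergent sum
$$\psi(x)=\sum_R\ell(R(x)v),$$
taken over the choices in Step 2. For $x\in\mathcal K$, each $R(x)$ preserves $\mathcal C$, so every term is nonnegative. This proves (a).

A term vanishes only if $R(x)v=0$. Since $v$ is interior to the pointed cone $\mathcal C$, this forces $R(x)=0$. With (4), we obtain
$$x\in\mathcal K\ \text{ and }\ \psi(M_cx)=0\text{ for all }c\quad\Longrightarrow\quad x=0.\tag{5}$$
If $x\in\mathcal K$ is fixed by $J$, then $0\le\psi(M_cx)\le\psi(x)$ for all $c$. So (5) proves (b).

By (a) and (5), $\mathcal K$ is pointed. It spans $E$ and is preserved by $J$, whose spectral radius is $1$. The Perron–Frobenius theorem for cones states that a linear map preserving a closed, pointed, spanning convex cone has an eigenvector in that cone for its spectral radius (Berman and Plemmons, 1994, Chapter 1). So $\mathcal K$ contains a nonzero fixed vector. By Step 4, it contains one, $x$, that spans the fixed space of the ideal it generates. That ideal contains $V$, so $v$ is a nonzero multiple of $x$. Assertion (c) now follows from (b). ∎
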